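# Equal Prices, Hard Choices: Selecting Sources with Partial Coverage

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When data sources have equal prices and cover every item, it is natural to buy the most accurate ones. Dong, Saha and Srivastava asked whether source selection under equal prices is in PTIME when coverage is partial. We show that it is not, unless P = NP, for any of their three fusion models. We work in their setting of independent sources with a shared false-value distribution, and take recall as the gain.

We then ask how fast one can come within an additive ε of the best recall, and find that the models separate. For ACCU and POPACCU this is NP-hard for some inverse-polynomial ε, even with one false value. For VOTE it can be done in time $2^{O(\log^3(I/\varepsilon))}$, where $I$ is the input length. Under the Exponential Time Hypothesis, and with the false-value distribution given in the input, it cannot be done in time $2^{o(\log^{3/2}(I/\varepsilon))}$. Under that hypothesis, therefore, none of the three models has a fully polynomial approximation scheme.

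## 1. INTRODUCTION

### 1.1 Motivation

An integrator who can afford $k$ sources wants those whose fused data are best. For sources with full coverage and equal prices, Dong, Saha and Srivastava [6] sort by accuracy and take a prefix. In their Section 6 they allow partial coverage and leave open whether the equal-price problems remain in PTIME. Sorting no longer suffices, as the next example shows.

EXAMPLE 1.1. *Each item has one false value, and we fuse by voting with random tie-breaking. Sources $S_1,S_2,S_3$ have coverage 1 and accuracy .75. Source $S_4$ has coverage .4 and accuracy 1. The pair $\{S_1,S_4\}$ has recall .8, while $\{S_1,S_2\}$ has recall .75. However, $\{S_1,S_2,S_4\}$ has recall .825, while $\{S_1,S_2,S_3\}$ has recall .84375. Every best pair contains $S_4$, and the best triple does not.* □

Each source is still described by only two numbers. One might thus hope for a better exact algorithm, or at least a fully polynomial approximation scheme (FPTAS). This paper rules out both under standard assumptions.

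### 1.2 Challenges under constant cost

First, the hardness proofs in [6] store a Knapsack or Partition instance in the prices. We cannot use prices, overlaps or copying, because our sources cost the same and are independent.

Second, a reduction with large numbers does not exclude an FPTAS. We need many constraints to be visible in a single probability at low precision.

Third, VOTE turns out to have a quasi-polynomial approximation scheme. An NP-hardness proof for inverse-polynomial error is therefore unlikely to exist for it, and a finer reduction is needed.

### 1.3 Our contributions

First, we show that exact selection for VOTE is NP-hard even with one false value, free sources and no budget. We also derive the quasi-polynomial scheme from a known cover theorem (Section 3).

Second, we show that for ACCU and POPACCU, with one false value and $n$ sources of equal price, selection within additive error $n^{-104}$ is NP-hard (Section 4).

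Finally, our main result is a quasi-polynomial lower bound for VOTE with equal prices, under the Exponential Time Hypothesis (Section 5). The construction uses many false values. Its exponent, $3/2$, does not match the exponent 3 of the upper bound.

## 2. PROBLEM DEFINITION

**Sources.** Source $S_i$ has coverage $V(S_i)$ and accuracy $A(S_i)$. On a data item, independently of the other sources, it provides the true value with probability $p_i=V(S_i)A(S_i)$. It provides a false value with probability $q_i=V(S_i)(1-A(S_i))$, and is otherwise silent. False values are drawn independently from a distribution $\pi$ shared by all sources.

We specify a source by $(p_i,q_i)$. Every source we construct has $p_i>q_i$, so it is "good" in the sense of [6].

**Fusion.** VOTE returns a value with the most providers. We use ACCU and POPACCU only with one false value. In that case both return the value whose providers have the larger total score, where $S_i$ scores $\ln(p_i/q_i)$. Ties are broken uniformly at random, and nothing is returned if all sources are silent.

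The *recall* $R(\bar S)$ of a set $\bar S$ is the probability that the true value is returned. We write $\mathrm{Err}(\bar S)=1-R(\bar S)$.

DEFINITION 2.1 (PROBLEM SELECT). *The input consists of $n$ sources, an explicit list of the probabilities in $\pi$, a budget $k$ and a tolerance $\varepsilon$. All numbers are rational, and $I$ denotes the input length. The task is to find at most $k$ sources whose recall is within $\varepsilon$ of the best recall of at most $k$ sources.* □

Let the gain be the recall and let all sources have the same cost. Then SELECT with $\varepsilon=0$ is the MAXGLIMITC problem of [6], and it has the same decision version as MINCLIMITG. If the common cost is at most $\varepsilon/n$, profit and recall differ by at most $\varepsilon$. Our lower bounds therefore also apply to MARGINALISM, with the tolerance halved.

We use the following consequence of the Exponential Time Hypothesis (ETH), obtained by sparsification [9] and variable splitting. No deterministic algorithm decides 3-SAT on $N$ variables in time $2^{o(N)}$, even if each variable occurs in at most three clauses. Here clauses have at most three literals.

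## 3. ESTIMATION AND SELECTION FOR VOTE

### 3.1 Quality estimation

Let $e(t,f)$ be the probability that VOTE fails, given $t$ true votes and $f$ false votes. It is nonincreasing in $t$ and nondecreasing in $f$, and $e(0,f)=1$.

PROPOSITION 3.1. *The recall of VOTE can be computed exactly in polynomial time.* □

PROOF. For $t\ge1$, the true value wins with probability $1/(j+1)=\int_0^1s^j\,ds$ when $j$ false values tie with it and none exceeds it. Hence
$$1-e(t,f)=f!\,[x^f]\int_0^1\prod_l\Big(\sum_{i<t}\frac{(\pi_lx)^i}{i!}+s\,\frac{(\pi_lx)^t}{t!}\Big)ds .$$
The probability of the counts $(t,f)$ is the coefficient of $y^tx^f$ in $\prod_{i\in\bar S}(1-p_i-q_i+p_iy+q_ix)$. Both products can be expanded in polynomial time. □

Thus an estimation oracle, as assumed in [6], gives no extra power for VOTE. The #P-hardness result in [6] concerns a related quantity and lets each source have its own false-value distribution.

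### 3.2 Exact selection

THEOREM 3.2. *For VOTE, it is NP-complete to decide whether some subset of the sources reaches a given recall. This holds with one false value and no budget.* □

PROOF. Membership in NP follows from Proposition 3.1. Take a SUBSET SUM instance with positive integers $b_1,\dots,b_N\le B$ and target $B$. Let $\eta=c_0/(NB)^3$ for a small rational constant $c_0$. Create two *anchors* with coverage 1 and accuracy $3/4$, and $N$ small sources with
$$q_i=\eta b_i,\qquad p_i=q_i+\tfrac23\eta^2(2Bb_i-b_i^2).$$
Note that $q_i<p_i\le2q_i$.

Suppose both anchors are selected. Let $g(d)$ be the recall when the other sources contribute $d$ more true votes than false votes. For $d=-2,\dots,2$ its values are $\frac9{32},\frac9{16},\frac34,\frac{15}{16},\frac{31}{32}$.

Adding small source $i$ applies to $g$ the operator $1+p_i(E-1)+q_i(E^{-1}-1)$, where $E$ is the shift. This operator is within $6B\eta$ of the identity in the sup norm. At $d=0$ we have:

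- $(E-1)g=\frac3{16}$ and $(E^{-1}-1)g=-\frac3{16}$;
- $(E+E^{-1}-2)^2g=-\frac14$.

So the anchors together with a set $U$ of small sources have recall
$$\frac34+\frac3{16}\sum_{i\in U}(p_i-q_i)-\frac{\eta^2}4\sum_{\{i,j\}\subseteq U}b_ib_j+O((NB\eta)^3)$$
$$=\frac34+\frac{\eta^2}8\Big(B^2-\big(B-\sum_{i\in U}b_i\big)^2\Big)+O(c_0\eta^2).$$

With one anchor, the first-order effect of source $i$ is $p_i/8-3q_i/8\le-\eta/8$. The higher-order terms total $O((NB\eta)^2)$, so the recall is at most $3/4$. With no anchor it is at most $3NB\eta$.

For small $c_0$, the recall $\frac34+\frac{\eta^2}8(B^2-\frac12)$ is therefore reachable exactly when some subset sums to $B$. □

### 3.3 Approximate selection

We use the following case of a theorem of Diakonikolas, Kane and Stewart [4]. Consider the laws of the count vector of $n$ independent trials, each with three outcomes and its own probabilities. This family has an $\eta$-cover in total variation of size $n^{O(1)}2^{O(\log^3(1/\eta))}$.

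THEOREM 3.3. *For VOTE and $0<\varepsilon\le1/2$, SELECT can be solved in time $\mathrm{poly}(I)\cdot2^{O(\log^3(n/\varepsilon))}$.* □

PROOF. Define the distance between two sets of sources as the total variation distance between their laws of $(t,f)$. It is computable in polynomial time and bounds their difference in recall. It does not grow when the same new source is added to both sets.

For each $i\le n$ and $j\le k$, keep a family $\mathcal F_{i,j}$ of $j$-subsets of the first $i$ sources, starting from $\mathcal F_{0,0}=\{\emptyset\}$. The candidates for $\mathcal F_{i,j}$ are the members of $\mathcal F_{i-1,j}$, and the members of $\mathcal F_{i-1,j-1}$ with $S_i$ added. Retain a maximal subfamily with pairwise distances above $\varepsilon/n$.

The cover theorem with $\eta=\varepsilon/(2n)$ bounds the size of each family. By induction, every $j$-subset of the first $i$ sources is within $i\varepsilon/n$ of a member of $\mathcal F_{i,j}$. Return the best member of $\bigcup_j\mathcal F_{n,j}$. □

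## 4. HARDNESS FOR ACCU AND POPACCU

Theorem 3.3 does not extend to weighted votes unless NP has quasi-polynomial algorithms. In the next reduction, conflicts between pairs of sources force one choice per vertex of a graph. Conflicts among triples then count the edges of a cut.

THEOREM 4.1. *For ACCU and POPACCU with one false value, SELECT is NP-hard for $\varepsilon=n^{-104}$.* □

PROOF. *I. Expanding the recall.* Put $r_i=q_i/p_i\in(0,1)$, and write $p_U$ and $r_U$ for products over a set $U$. Suppose the providers are $U\neq\emptyset$ and those in $B\subseteq U$ are wrong. Fusion succeeds if $r_B>r_{U\setminus B}$, and succeeds with probability $1/2$ if the two are equal. Therefore
$$R(\bar S)=\sum_{\emptyset\ne U\subseteq\bar S}p_U\Big(\frac12\sum_{B\subseteq U}\max(r_B,r_{U\setminus B})\Big)\prod_{j\in\bar S\setminus U}\big(1-p_j(1+r_j)\big).$$
Multiplying out gives $R(\bar S)=\sum_{\emptyset\ne U\subseteq\bar S}p_U\Psi_U$. Here $\Psi_U$ depends only on the ratios, $|\Psi_U|\le4^{|U|}$, and
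$$\Psi_i=1,\qquad\Psi_{ij}=-1-\min(r_i,r_j),$$
$$\Psi_{ijl}=1+\sum_{\rm cyclic}\Big(\max(r_i,r_jr_l)-(1+r_i)(1+\max(r_j,r_l))+(1+r_j)(1+r_l)\Big).$$

*II. The instance.* We reduce from unweighted MAX CUT [8] on vertices $1,\dots,N$, where we may assume $N$ is large. Set
$$M=N^4,\qquad\delta=N^{-13},\qquad\eta=N^{-30},\qquad\rho_i=\frac{M+i}{2M}.$$
These numbers have the following property:
$$\rho_a/\rho_b=\rho_i/\rho_j\ \text{ and }\ i\ne j\quad\Longrightarrow\quad(a,b)=(i,j).\tag{1}$$
Indeed, since $M>N^2$, the equation $(M+a)(M+j)=(M+b)(M+i)$ forces $a+j=b+i$ and $aj=bi$.

Each vertex $i$ gets a group of two sources $i^+,i^-$ with ratios $\rho_i(1\pm\delta)$. Each edge $\{i,j\}$ with $i<j$ gets a group of one source with ratio $\rho_i/\rho_j$. The budget $k\le N^2$ is the number of groups. A *transversal* takes one source from every group, and so corresponds to a cut $\sigma\in\{\pm1\}^N$.

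Source $i$ has $p_i=\eta+\eta^2c_i+\eta^3d_i$, where $c_i=O(k)$ and $|d_i|\le1$ are chosen below. For $|\bar S|\le k$,
$$R(\bar S)=\eta|\bar S|+\eta^2R_2+\eta^3R_3+O(k^4\eta^4),\tag{2}$$
where, with all sums over $\bar S$,
$$R_2=\sum_ic_i+\sum_{i<j}\Psi_{ij},\qquad R_3=\sum_id_i+\sum_{i<j}(c_i+c_j)\Psi_{ij}+\sum_{i<j<l}\Psi_{ijl}.$$
Since $R_2=O(k^2)$ and $R_3=O(k^3)$, a set with fewer than $k$ sources falls short of the optimum by $\Omega(\eta)$.

*III. Forcing a transversal.* For $s\in(0,1)$, let $Y(s)$ count the selected sources with ratio above $s$. Let $Y^*(s)$ count all sources with ratio above $s$, where vertex sources count one half each. Set $c_i=\int_0^{r_i}(Y^*(s)-\frac12)\,ds$. We have $\sum_{i<j}\min(r_i,r_j)=\int_0^1\binom{Y}{2}ds$. So for sets of size $k$,
$$R_2=\text{const}-\frac12\int_0^1(Y-Y^*)^2\,ds.$$

Between the two ratios of a vertex, $Y^*$ is a half-integer, so $|Y-Y^*|\ge\frac12$. A transversal attains equality on these intervals and has $Y=Y^*$ elsewhere.

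Now suppose some group does not contribute exactly one source. Then $Y-Y^*$ is a nonzero integer on one of the two gaps adjacent to that group. At $\delta=0$ the ratios of the groups are distinct fractions in $(0,1)$ with denominators at most $2M$. So every gap, including the two end gaps, has length at least $1/(8M^2)$. By (2), a non-transversal falls short of the optimum by $\Omega(\eta^2N^{-8})$.

*IV. Counting the cut.* On transversals, the ratio of the source chosen for vertex $i$ is affine in $\sigma_i$ with slope $O(\delta)$. Its number $c$ is affine in $\sigma_i$ with slope $O(k\delta)$.

Consider any maximum or minimum in $\Psi_{ij}$ or $\Psi_{ijl}$. If its two arguments differ at $\delta=0$, they differ by at least $1/(8M^3)$. The same argument then wins for every $\sigma$.

It remains to examine equalities $r_a=r_br_l$ at $\delta=0$ that involve a vertex source. Vertex ratios are close to $1/2$ and edge ratios are close to 1. So, up to exchanging $b$ and $l$, the sources $a,b$ belong to vertices and $l$ belongs to an edge. By (1) there is exactly one such equality for each edge $\{i,j\}$, $i<j$. Its term is
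$$\rho_i\max(1+\delta\sigma_i,\,1+\delta\sigma_j)=\rho_i\Big(1+\delta\,\frac{\sigma_i+\sigma_j}2\Big)+\delta\rho_i\,\mathbf 1[\sigma_i\ne\sigma_j].$$

Expanding all the other terms, we obtain
$$R_3=\sum_{i\in\bar S}d_i+\alpha_0+\sum_{i=1}^N\alpha_i\sigma_i+\delta\sum_{\text{cut edges }i<j}\rho_i+O(k^3\delta^2).$$
The $\alpha_i$ are computable in polynomial time, do not depend on the $d$'s, and are $O(k^3\delta)$ for $i\ge1$. Set $d_{i^\pm}=\mp\alpha_i$, and set $d=0$ for edge sources. Since $\rho_i=\frac12+O(N^{-3})$, every transversal satisfies
$$R=\text{const}+\tfrac12N^{-103}\big(\mathrm{cut}(\sigma)+o(1)\big).$$
As $n\ge N$, any set within $n^{-104}$ of the optimum is a transversal that gives a maximum cut. □

Equation (2) evaluates every feasible set to the precision needed. The hardness thus comes from selection itself, and not from quality estimation.

## 5. A QUASI-POLYNOMIAL LOWER BOUND FOR VOTE

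THEOREM 5.1. *Assume ETH. No deterministic algorithm solves SELECT for VOTE in time $2^{o(\log^{3/2}(I/\varepsilon))}$, even when all accuracies exceed $1/2$. In particular, there is no FPTAS.* □

The last claim follows because recall is at most 1, so a relative error of $\varepsilon$ is also an additive error of at most $\varepsilon$.

Sections 5.1 and 5.2 turn a formula into the task of choosing points whose power sums match a target. Sections 5.3 and 5.4 build sources whose excess error measures the squared mismatch.

Fix a formula with $N$ variables, each in at most three clauses, with $N$ large. Put
$$m=\lceil20N^{1/3}\rceil,\qquad D=7m,\qquad H=2^{D^2}.$$

### 5.1 From formulas to polynomials

LEMMA 5.2. *In time $2^{O(D^2)}$ one can construct lists $L_0,\dots,L_{D-1}$ of integers in $[-H,H]$ with the following property. Call $X(u)=\sum_jx_ju^j$ admissible if $x_j\in L_j$ for all $j$.*

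- *If the formula is satisfiable, some admissible $X$ has $X(2^r)=0$ for all $0\le r<6m$.*
- *Otherwise, no admissible $X$ has $X(2^r)=0$ for all $0\le r<5m$.* □

PROOF. *I. Moduli.* Let $\Phi_t$ be the $t$-th cyclotomic polynomial and $\varphi$ Euler's function. For $3m<t<5m$, let $Q_t$ be the largest divisor of $\Phi_t(2)$ composed of primes modulo which 2 has order $t$. The $Q_t$ are pairwise coprime and $Q_t\mid2^t-1$. Their product $Q$ is at most $2^{10m^2}$.

It is classical that for $t>2$ the quotient $\Phi_t(2)/Q_t$ is either 1 or the largest prime factor of $t$ (see [12]). The Möbius product formula gives
$$\Phi_t(2)\ge2^{\varphi(t)}\prod_{i\ge1}(1-2^{-i})\ge2^{\varphi(t)-2}.$$
Call $t$ *usable* if $\varphi(t)\ge t/100$. For large $m$, a usable $t$ has $Q_t\ge2^{m/100}$. The standard bound $\sum_{t\le x}t/\varphi(t)\le2x$ shows that at most $m/10$ values of $t$ are unusable.

*II. Congruences.* Consider a grid of cells $(i,j)$ with $0\le i,j<m$. The *offset* of a cell is $t=4m+i-j$, and its *modulus* is $Q_t$. Suppose an integer polynomial $X$ of degree below $D$ vanishes at $2^r$ for all $0\le r<5m$. We claim that for every cell,
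$$x_{6m+i}+x_{2m+j}\equiv0\pmod{Q_t}.\tag{3}$$

Modulo $Q_t$ we have $2^t=1$, and $2^l-1$ is a unit whenever $t\nmid l$. With $a=6m+i$, summing geometric series gives
$$0\equiv\sum_{r<t}2^{-ar}X(2^r)\equiv t\sum_{l\equiv a\ (\mathrm{mod}\ t)}x_l .$$
Every prime factor of $Q_t$ is 1 modulo $t$, so $t$ is a unit. The only indices in $[0,7m)$ congruent to $a$ are $6m+i$ and $2m+j$. This proves (3).

*III. Placing the formula.* Divide the variables evenly among the $m$ rows. We assign each clause to a column, where it occupies the cells in the rows of its variables. A cell may hold at most $\lfloor m/100\rfloor$ clauses, and none if its offset is unusable.

Such an assignment can be found greedily. A row meets at most $3\lceil N/m\rceil$ clauses, so at most $m/10$ of its usable cells ever become full. At most $m/10$ of its cells are unusable. Each clause therefore has at most $3m/5$ forbidden columns.

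An assignment to the variables of a row defines a *message* for each cell in that row. The message is the integer whose bits record which clauses in the cell the assignment satisfies, and is 0 for an empty cell. It is smaller than the modulus of the cell. Define the lists as follows.

- $L_{6m+i}$ contains the $x\in[0,Q)$ whose residues, modulo the moduli of row $i$, are the messages of one assignment to that row.
- $L_{2m+j}$ contains the $x\in[-H,H]$ such that the residues of $-x$, read as messages in column $j$, mark each clause of that column as satisfied at least once.
- Every other list contains all integers in $[-H,H]$.

Enumeration takes time $2^{O(D^2)}$.

*IV. Correctness.* Suppose an admissible $X$ vanishes at $2^r$ for $r<5m$. By (3), rows and columns see the same messages. The row assignments then satisfy every clause.

Conversely, take a satisfying assignment and obtain the $x_{6m+i}$ by Chinese remaindering. Put $A=\sum_ix_{6m+i}u^{6m+i}$ and $B=\prod_{r<6m}(u-2^r)$. Let $X=A-(A\bmod B)$. This integer polynomial has the required roots and the same top $m$ coefficients as $A$.

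We bound its coefficients. Those of $B$ are at most $2^{18m^2+6m}$ in absolute value. Each coefficient of $X/B$ is a sum of at most $m$ products of some $x_{6m+i}$ with a complete homogeneous symmetric polynomial, of degree below $m$, in the roots of $B$. It is therefore at most $mQ\,2^{6m^2+7m}$. So the coefficients of $X$ lie in $[-H,H]$, and (3) shows that $X$ is admissible. □

### 5.2 From polynomials to power sums

Put $w=2^{-30D}$ and $\delta=2^{-40D^2}$. Define the *target* and the *available points* by
$$W_0=\{w2^j:0\le j<D\},\qquad\mathcal V=\{w(2^j+\delta x):0\le j<D,\ x\in L_j\}.$$
All these points lie in $[2^{-31D},2^{-29D}]$. For a set $W$ of $D$ points, let
$$M_r=\sum_{v\in W}v^r-\sum_{v\in W_0}v^r,\qquad d(W)=\sum_{r\ge1}\frac{|M_r|}r .$$

LEMMA 5.3. *Let $\tau=\delta\,2^{-151Dm}$. If the formula is satisfiable, some $D$-subset $W\subseteq\mathcal V$ has $d(W)\le2^{-2D^2}\tau$. Otherwise every $D$-subset has $d(W)\ge\tau$.* □

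PROOF. Let $n_j$ be the number of points of $W$ that come from $L_j$.

Suppose some $n_j\ne1$. By the Vandermonde determinant, the integer $\sum_j(n_j-1)2^{jr}$ is nonzero for some $1\le r\le D$. For this $r$,
$$|M_r|\ge w^r(1-D^2\delta H2^{D^2})\ge w^D/2 .$$
Hence $d(W)\ge w^D/(2D)\ge\tau$.

Now suppose all $n_j=1$, so that $W$ corresponds to an admissible $X$. Taylor's formula gives
$$|M_r/r-\delta w^rX(2^{r-1})|\le Dr\,\delta^2H^2\,2^{-29Dr}.$$
Summing over $r$ and using $D^2=7Dm$,
$$\Big|d(W)-\delta\sum_{r\ge1}w^r|X(2^{r-1})|\Big|\le\delta^2H^2=\delta\,2^{-266Dm}.$$

If the formula is unsatisfiable, the integer $X(2^{r-1})$ is nonzero for some $r\le5m$. The sum is then at least $w^{5m}=2^{-150Dm}$, so $d(W)\ge\tau$.

If the formula is satisfiable, choose $X$ as in Lemma 5.2. The sum is at most $\sum_{r>6m}DH2^{-29Dr}\le2^{-167Dm}$. So $d(W)\le\delta\,2^{-166Dm}\le2^{-2D^2}\tau$. □

### 5.3 Choosing the false-value distribution

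We next make the error of VOTE behave like an integral against a positive measure. This positivity is what later penalizes every mismatch.

Let $\nu$ be the uniform probability measure on $\{u\in\mathbb R:\frac12\le|u|\le1\}$. Given a small number $z$, we use two kinds of sources.

- An *anchor* has coverage 1 and accuracy $1/(1+z^3)$.
- A source of *type* $(\kappa,v)$, where $\kappa\ge0$ and $0\le v\le1$, has $p=\kappa/(1+\kappa)$ and $q=zv/(1+\kappa)$.

LEMMA 5.4. *Fix a constant $C_1>0$ and put $\zeta=2^{-C_1D}$. In time $2^{O(D)}$ one can compute a distribution $\pi$ and rationals $0<z\le2^{-16D}$, $c\ge2^{-O(D^2)}$ and $\xi_{ab}\in[-\zeta,\zeta]$, with $\xi_{ab}=0$ for $a+b>D$, such that the following holds. Define a linear functional by*
$$\Lambda[g]=\int g(0,u)\,d\nu(u)+\sum_{a,b}\xi_{ab}\,[y^au^b]\,g(y,u).\tag{4}$$

*(a) A set of $2D$ anchors and at most $D$ sources of types $(\kappa_j,v_j)$ has*
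$$\mathrm{Err}=c\,\Lambda\Big[\prod_j\frac{1+\kappa_jy+v_ju}{1+\kappa_j}\Big].$$

*(b) Fewer than $2D$ anchors alone have a larger error than $2D$ anchors alone.* □

PROOF. *I. The distribution.* For $x\ge0$ let
$$\psi(x)=\int_{1/2}^1u^{2D+2}(u^2+x)^{-2D-2}\,du.$$
The beta integral gives, for $0\le t\le2D$,
$$J_t:=\int_0^\infty x^t\psi(x)\,dx=\frac1{(2D+1)\binom{2D}t}\int_{1/2}^1u^{2t-2D}\,du.\tag{5}$$
So $J_t$ and $1/J_t$ are at most $2^{O(D)}$, as are $\psi$ and $|\psi'|$.

We have $\psi(x)\le x^{-2D-2}$. For $t\le3D/2$, the part of $J_t$ beyond $x=K$ is thus at most $K^{-D/2}$. Choose a constant integer $K$ that makes this at most $\zeta J_t/4$.

Let $Z=2^{C_2D}$ for a large integer constant $C_2$. In the factors $2^{\pm O(D)}$ that appear in the estimates below, the constants may depend on $K$ but not on $C_2$.

For each $l=1,\dots,KZ$, create false values of *weight* $l/Z$, and let their number be within 1 of $Z\psi(l/Z)$. Let $\mu_t$ be the sum of the $t$-th powers of all weights. By comparison with a Riemann sum, $\mu_t/Z^2$ is within $2^{O(D)}/Z$ of $\int_0^Kx^t\psi\,dx$. For large $C_2$ this yields
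$$\mu_t=Z^2J_t\,(1\pm\zeta/2)\qquad(1\le t\le3D/2).\tag{6}$$

Put $z=1/\mu_1=2^{\pm O(D)}/Z^2$, and give a false value of weight $x$ the probability $zx\le Kz$. Then
$$e(t,f)=0\ \text{ if }f<t,\qquad e(t,t)=\tfrac12z^t\mu_t\ \text{ if }t\ge1,\qquad e(t,f)\le2^f(Kz)^{t-1}.\tag{7}$$
The last bound is a union bound over sets of $t$ agreeing false votes. It is trivial for $t=0$.

*II. Proof of (a).* Let $E$ be the shift in $t$ and $\nabla$ the forward difference in $f$. Adding a source of type $(\kappa,v)$ applies the operator $(1+\kappa E+vz\nabla)/(1+\kappa)$ to $e$. Exactly $i$ anchors are wrong with probability $\binom{2D}iz^{3i}(1+z^3)^{-2D}$.

So the error is obtained from the product in (a) by replacing each monomial $y^au^b$ with $(1+z^3)^{-2D}\lambda_{ab}$, where
$$\lambda_{ab}=\sum_{i=0}^{2D}\binom{2D}iz^{3i+b}\,(\nabla^be)(2D-i+a,\ i).$$

By (7), the $i$-th term vanishes unless $2i+b\ge2D+a$. Its absolute value is at most $2^{O(D)}z^{2D-1+a+2i+b}$. Hence each term is at most $2^{O(D)}z^{4D}$, except when $a=0$ and $2i+b=2D$.

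In the exceptional case write $b=2s$, so that $i=D-s$. The difference $\nabla^be$ reduces to the single value $e(D+s,D+s)$. By (5)–(7), the term equals
$$\tfrac12z^{4D}\binom{2D}{D+s}\mu_{D+s}=c'\,(1\pm\zeta/2)\int u^{2s}\,d\nu,\qquad\text{where } c'=\frac{z^{4D}Z^2}{4(2D+1)}.$$

The other terms total at most $c'\,2^{O(D)}/Z^2$, which is below $c'\zeta/2$ for large $C_2$. The odd moments of $\nu$ vanish. Thus (a) holds with $c=c'(1+z^3)^{-2D}$ and
$$\xi_{ab}=\lambda_{ab}/c'-\mathbf 1[a=0]\int u^b\,d\nu\qquad(a+b\le D).$$
These numbers can be computed by the formula in Proposition 3.1.

*III. Proof of (b).* Take $j<2D$ anchors. With probability at least $z^{3D}/2$, exactly $\lceil j/2\rceil$ of them are wrong. There are then $t=\lfloor j/2\rfloor\le D-1$ true votes, and VOTE fails with probability at least $e(t,t)\ge\frac12z^{D-1}\mu_{D-1}$.

The error is therefore at least $c\,2^{-O(D)}/z$, which exceeds $2c$ for large $C_2$. By (a), $2D$ anchors have error at most $(1+\zeta)c$. □

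### 5.4 Using coverage in place of price

We now choose $\kappa$, which governs coverage, as a function of $v$. The aim is to give all sources exactly the same first-order value near the target, so that only the higher-order penalty remains.

For a power series in $y,u$, let $\|\cdot\|$ be the sum of the absolute values of its coefficients. The series of finite norm form a Banach algebra, and (4) defines $\Lambda$ on it. The second term of (4) is at most $\zeta\|g\|$ in absolute value.

In this subsection all implied constants are absolute, and we take $C_1$ large compared with them. Write $P_W(u)=\prod_{v\in W}(1+vu)$ and $P_0=P_{W_0}$.

LEMMA 5.5. *There is a function $\gamma$, holomorphic on $|v|<1/50$ and real for real $v$, with $|\gamma-\frac1{10}|\le\frac1{40}$ and the following property. Put*
$$\kappa(v)=e^{\gamma(v)}-1,\qquad\ell_v=\ln(1+\kappa(v)y+vu)-\gamma(v),\qquad G=\prod_{v\in W_0}(1+\kappa(v)y+vu).$$
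*Then $\Lambda[G\,\ell_v]$ does not depend on $v$. The values of $\gamma$ on $\mathcal V\cup W_0$ can be computed to $O(D^2)$ bits in time $2^{O(D^2)}$.* □

PROOF. The holomorphic functions that are real for real $v$ and satisfy $|\gamma-\frac1{10}|\le\frac1{40}$ form a complete space under the sup norm. For each of them $|\kappa|<0.14$. So the logarithm converges in the algebra, and $\|G\|\le2^D$. Define
$$(T\gamma)(v)=\frac1{10}+\frac{\Lambda[G\ln(1+\kappa(v)y+vu)]}{\Lambda[G]},$$
where both $\kappa$ and $G$ are formed from $\gamma$.

If the $\xi_{ab}$ were zero, the fraction would be $\int P_0\ln(1+vu)\,d\nu\big/\int P_0\,d\nu$. This does not depend on $\gamma$, has modulus below $0.021$, and has denominator close to 1.

The $\xi$-terms change the numerator and denominator by at most $2^{O(D)}\zeta$. They are also $2^{O(D)}\zeta$-Lipschitz in $\gamma$. For large $C_1$, the map $T$ therefore preserves the space and contracts distances by a factor of at least 2. Its fixed point satisfies $\Lambda[G\ell_v]=-\frac1{10}\Lambda[G]$.

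The values of $T\gamma$ on $\mathcal V\cup W_0$ depend only on the values of $\gamma$ there. Each requires $O(D^2)$ series coefficients and two one-dimensional integrals. Iterating $O(D^2)$ times gives the stated precision. □

For a set $W$ of at most $D$ points, let $\mathrm{Err}(W)$ be the error of $2D$ anchors together with the sources of types $(\kappa(v),v)$ for $v\in W$. Put $E_0=\mathrm{Err}(W_0)$. The points are at most $2^{-29D}$, so (4) gives
$$0.99\le\Lambda\Big[\prod_{v\in W}(1+\kappa(v)y+vu)\Big]\le1.01.\tag{8}$$

LEMMA 5.6. *Every $D$-subset $W\subseteq\mathcal V$ satisfies*
$$2^{-O(D)}\,d(W)^2\ \le\ \mathrm{Err}(W)/E_0-1\ \le\ 2^{O(D)}\,d(W)^2.\qquad\square$$

PROOF. Put $h=\sum_{v\in W}\ell_v-\sum_{v\in W_0}\ell_v$. Since $|W|=|W_0|$, Lemma 5.5 gives $\Lambda[Gh]=0$. By Lemma 5.4(a),
$$\frac{\mathrm{Err}(W)}{E_0}-1=\frac{\Lambda[G\,(e^h-1-h)]}{\Lambda[G]}.\tag{9}$$
The denominator is controlled by (8).

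If two series are within $0.02$ of 1, their distance and the distance between their logarithms agree within a factor of 2. This follows from the power series of $\ln$ and $\exp$. Also,
$$\ln P_W-\ln P_0=\sum_{r\ge1}(-1)^{r-1}M_ru^r/r.$$
So $\Delta:=\|P_W-P_0\|$ is within a factor of 2 of $d(W)$.

*Upper bound.* The map $v\mapsto\ell_v$ is holomorphic on $|v|<1/50$, with $\|\ell_v\|\le1$. By Cauchy's estimate, its $r$-th Taylor coefficient has norm at most $50^r$. The constant terms cancel in $h$, so $\|h\|\le\sum_{r\ge1}50^r|M_r|\le0.01$. Using $r\le2^r$, we also get
$$\|h\|\le\sum_{r\ge1}\frac{100^r|M_r|}r=\|\ln P_W(100u)-\ln P_0(100u)\|\le2\cdot100^D\Delta.$$
Consequently
$$\|G\,(e^h-1-h)\|\le2^D\|h\|^2\le2^{O(D)}\Delta^2,\tag{10}$$
which proves the upper bound.

*Lower bound.* At $y=0$ we have $G=P_0$ and $e^h=\beta P_W/P_0$, for a real $\beta>0$ independent of $u$. On the support of $\nu$, the value $h(0,u)$ is real and at most $0.01$ in absolute value. There $e^h-1-h\ge(e^h-1)^2/3$. So the integral part of the numerator in (9) is at least
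$$\frac14\int(\beta P_W-P_0)^2\,d\nu .$$

Every real polynomial $F$ of degree at most $D$ satisfies $\int F^2d\nu\ge2^{-O(D)}\|F\|^2$. To see this, expand $F$ in the orthonormal Legendre polynomials of $[\frac12,1]$. Their coefficient norms are $2^{O(D)}$ by the three-term recurrence.

Take $F=\beta P_W-P_0$. Its constant term is $\beta-1$, so
$$\Delta\le\|F\|+|\beta-1|\,\|P_W\|\le3\|F\|.$$
The integral part is thus at least $2^{-O(D)}\Delta^2$. By (10), the $\xi$-part is at most $\zeta\,2^{O(D)}\Delta^2$ in absolute value. For large $C_1$ this is at most half the integral part. □

### 5.5 Completing the reduction

PROOF OF THEOREM 5.1. The instance has $2D$ anchors and one *regular* source of type $(\kappa(v),v)$ for each $v\in\mathcal V$. The budget is $k=3D$, and $\pi$ is as in Lemma 5.4. All accuracies exceed $1/2$.

We first show that some optimal set consists of all the anchors and exactly $D$ regular sources.

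1. An anchor is more likely than a regular source to provide the true value. It is less likely to provide a false one, since $z^2\le v/2$. By the monotonicity of $e$, replacing a regular source with an unused anchor never increases the error.
2. After all possible replacements, the set contains all the anchors or consists only of anchors. By Lemma 5.4(b), we may assume it contains them all.
3. While it has fewer than $D$ regular sources, add one. By Lemma 5.4(a) and (8), this multiplies the error by at most $e^{-0.075}\cdot1.01/0.99<1$.

We have $E_0\ge2^{-O(D^2)}$. Choose a rational $\varepsilon$ within a factor of 2 of $2^{-D^2}\tau^2E_0$. By Lemmas 5.3 and 5.6, for large $D$ the minimum error is

- at most $E_0+\varepsilon$ if the formula is satisfiable;
- at least $E_0+10\varepsilon$ otherwise.

Round the numbers $\kappa(v)$ to $O(D^2)$ bits, so that the recall of every feasible set changes by at most $\varepsilon$. A solution of SELECT then has error at most $E_0+3\varepsilon$ in the first case and at least $E_0+9\varepsilon$ in the second. We tell the cases apart by Proposition 3.1, after computing $E_0$ to within $\varepsilon$.

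The reduction takes time $2^{O(D^2)}=2^{o(N)}$, and $\log(I/\varepsilon)=O(D^2)=O(N^{2/3})$. An algorithm running in time $2^{o(\log^{3/2}(I/\varepsilon))}$ would thus decide the formula in time $2^{o(N)}$, contradicting ETH. □

## 6. RELATED WORK

The model and the question come from [6], which states NP-completeness for arbitrary costs. Jury selection [2, 13] studies majority and Bayesian voting with priced workers who always answer. The hardness results of [11] for source selection rest on Knapsack and Set Cover. Choosing a fixed number of sensors is NP-hard for the Kullback–Leibler and Chernoff criteria [1]. We know of no published hardness result for the recall of independent, equally priced sources with partial coverage.

Theorem 3.3 is a direct application of the covers in [4]. De [3] gave related quasi-polynomial schemes for stochastic knapsack, and noted that no hardness was known there beyond that of ordinary Knapsack. The lower bounds on cover size in [4, 5] limit algorithms that enumerate a cover. Theorem 5.1 applies, under ETH, to every deterministic algorithm for our problem.

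Several ingredients are borrowed. The representation of multinomial probabilities behind Proposition 3.1 is classical [10]. Grouping variables into large lists is standard in ETH reductions, and property (1) is the familiar use of Sidon sets to encode edges. Choosing points to match power sums is the Moments Subset Sum problem, whose exact version over finite fields was proved NP-hard in [7]. Section 5 needs a gap version over the reals, in which $\Theta(D^2)$ bits of precision carry $\Theta(D^3)$ Boolean variables. The cyclotomic congruences (3) provide this.

## 7. CONCLUSIONS AND RESEARCH AGENDA

With partial coverage and recall as the gain, constant-cost source selection is NP-hard for VOTE, ACCU and POPACCU. Under ETH none of them has an FPTAS, and only VOTE has a quasi-polynomial scheme. These are worst-case results about very small tolerances, so they are consistent with the good behavior of heuristics reported in [6]. Three questions remain.

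*The exponent for VOTE:* Under ETH, the best power of $\log(I/\varepsilon)$ in the exponent of the running time lies between $3/2$ and 3. Its value is open.

*Few false values:* Theorem 5.1 needs the number of false values to grow. We do not know whether VOTE with equal prices and one false value has an FPTAS.

*Larger tolerances:* We made no attempt to optimize the constant 104 in Theorem 4.1. It would be useful to know the tolerance at which selection for weighted fusion becomes tractable.
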